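# How far the fullness bound for breakdown points of trimmed likelihood estimators can be improved in log-linear models and logistic regression

Claude

*Autonomous unpublished manuscript*

## Summary

Müller and Neykov (2003) bound the breakdown point of trimmed likelihood (TL) estimators by means of $d$-fullness and show that the bound is attained at a least favourable sample. We study the breakdown point at a given sample of size $N$ with overlap number $\kappa$. With the best trimming, fullness guarantees $\lceil\kappa/2\rceil/N$. In logistic regression with corruptible totals, this value is exact at every sample. In log-linear models, no trimming gives more than $\kappa/N$, and we prove that the unweighted TL estimator asymptotically attains this doubled value on Poisson data. This holds for every hierarchical model on a complete table with a fixed number of factors, provided that the means stay away from $0$ and $\infty$, every fitted margin sums over many more than $\log N$ cells, and the number of trimmed cells is at least $\kappa$ but $o(N)$. For a one-way layout with logarithmically growing means, we find the exact transition between the two values.

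*Key words:* Breakdown point, trimmed likelihood estimator, $d$-fullness, overlap, contingency table, log-linear model, logistic regression

*AMS subject classification:* Primary 62F35, secondary 62J12, 62H17

*Running title:* Breakdown points beyond the fullness bound

## 1 Introduction

Consider independent observations $y=(y_1,\dots,y_N)^\top$ from a generalized linear model whose design matrix $X=(x_1,\dots,x_N)^\top$ has full column rank $p$ and no zero row. Let $l_n(y,\beta)$ be the negative log-likelihood, or loss, of the $n$th observation, and let $l_{(1)}\le\dots\le l_{(N)}$ be the ordered losses. For $1\le h\le N$ and weights $w_n\ge0$ with $w_h>0$, the weighted trimmed likelihood estimator is

$$WTL_h(y):=\arg\min_\beta\sum_{n=1}^h w_n\,l_{(n)}(y,\beta).$$

For unit weights we write $TL_h$; see Hadi and Luceño (1997) and Vandev and Neykov (1998). Let $\mathcal N(X)$ be the largest number of $x_n$ in a proper subspace (Müller 1995), and put

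$$T:=N-h,\qquad D:=N-\mathcal N(X).$$

Using the $d$-fullness of Vandev (1993), Müller and Neykov (2003) proved for logistic regression and log-linear models, and for $T\le D$, that the breakdown point $\epsilon^*$ satisfies

$$\min_{y\in\mathcal Y^*}N\epsilon^*(WTL_h,y)=\min\{T+1,\,D-T\}.\tag{1}$$

Here $\mathcal Y^*$ is the set of samples with no response on the boundary of its range. The largest value of (1) is $\lceil D/2\rceil$, exactly as for equivariant estimators in linear models. Two questions remain. The first, which those authors raise for logistic regression, is what happens outside $\mathcal Y^*$. The second is how much is lost by taking the minimum over $y$. The equivariance argument behind the usual upper bound is not available in these models; compare Davies and Gather (2005).

The fullness technique was reviewed and extended by Neykov and Müller (2003), Dimova and Neykov (2004) and Müller (2013). Hubert (1997) treated the $L_1$ estimator in contingency tables. More recently, Awasthi et al. (2022) gave error bounds for an iterative TL algorithm, and Valdora and Yohai (2026) gave lower bounds for asymptotic breakdown points of other estimators. We know of no earlier result that determines the breakdown point of $TL_h$ at model data when $T\ge D$, where the fullness bound is void.

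We show that the two models, which agree in (1), behave differently at a given sample. The role of $D$ is taken by the overlap number $\kappa$, which equals $D$ on $\mathcal Y^*$. In logistic regression with corruptible totals, the best value of $N\epsilon^*$ is always $\lceil\kappa/2\rceil$. In large Poisson tables with moderate means and $T=o(N)$, the fullness bound $\min\{T+1,\kappa-T\}$ improves to

$$N\epsilon^*(TL_h,Y)=(1-o_P(1))\min\{T+1,\kappa\},$$

and no further. The precise conditions are in Theorem 4. The reason is that a large table contains many large counts, and trimming them pays better than trimming the cells that keep the estimate finite. The difficulty is that $p$ may be far larger than $\kappa$, so that a comparison with the true parameter is too crude. We use instead a maximum norm bound for the maximum likelihood estimator after an arbitrary set of cells has been deleted.

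Section 2 gives bounds that hold for all samples, and Section 3 settles logistic regression. Section 4 proves the improved lower bound under deterministic conditions, which Section 5 verifies for Poisson tables. Section 6 shows that the restriction on the means cannot be relaxed in general.

## 2 Breakdown points and overlap in general designs

In the log-linear model, $y_n\in\{0,1,\dots\}$ and $l_n(y,\beta)=l(y_n,x_n^\top\beta)$, where

$$l(z,\eta):=e^\eta-z\eta+\log z!.$$

In logistic regression, $y_n=(s_n,t_n)$ with $0\le s_n\le t_n$ and $t_n\ge1$, and

$$l_n(y,\beta)=-s_nx_n^\top\beta+t_n\log(1+e^{x_n^\top\beta})-\log\tbinom{t_n}{s_n}.$$

All these losses are positive and convex in $\beta$. Let $\mathcal Y_M(y)$ be the set of samples that differ from $y$ in at most $M$ observations. As in Müller and Neykov (2003), $X$ is fixed but the totals $t_n$ may be corrupted. We identify an estimator with its set of minimizers.

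**Definition 1.** *An estimator $\hat\beta$ breaks down at $y$ under $M$ outliers if $\hat\beta(\bar y)$ is empty for some $\bar y\in\mathcal Y_M(y)$, or if the union of these sets is unbounded. The smallest such $M\ge0$ is $N\epsilon^*(\hat\beta,y)$.*

**Definition 2.** *For $b\ne0$, let $V(b,y)$ be the set of $n$ with $l_n(y,\nu b)\to\infty$ as $\nu\to\infty$. The overlap number of $y$ is $\kappa:=\min_{b\neq0}|V(b,y)|$.*

In the log-linear model,

$$V(b,y)=\{n;\ x_n^\top b>0\}\cup\{n;\ x_n^\top b<0,\ y_n>0\}.$$

In logistic regression,

$$V(b,y)=\{n;\ x_n^\top b>0,\ s_n<t_n\}\cup\{n;\ x_n^\top b<0,\ s_n>0\}.$$

In both models,

$$l_n(y,\beta+\nu b)\text{ is nonincreasing in }\nu\text{ for all }\beta\text{ and all }n\notin V(b,y).\tag{2}$$

For binary data, $\kappa$ is the overlap measure of Christmann and Rousseeuw (2001). In log-linear models, $\kappa>0$ is the condition for existence of the maximum likelihood estimator; see Fienberg and Rinaldo (2012).

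**Theorem 1.** *In both models, for all $y$, $h$ and weights,*

$$\min\{T+1,\kappa-T\}\le N\epsilon^*(WTL_h,y)\le\min\{T+1,\kappa\}.$$

**Proof.** The lower bound is a case of the general theorem of Müller and Neykov (2003). For continuous nonnegative losses, it states that $N\epsilon^*\ge\min\{N-h+1,h-d+1\}$ if the losses are $d$-full, that is, if the maximum of any $d$ of them has bounded sublevel sets. We may assume $\kappa\ge1$. Any $d=N-\kappa+1$ indices meet every $V(b,y)$. The maximum of their losses is therefore a convex function that tends to infinity along every ray, and so has bounded sublevel sets.

For the upper bounds, we replace observations by $z$ in the log-linear model and by $(z,z)$ in logistic regression, and let $z\to\infty$. Uniformly on compact sets, the corrupted losses tend to infinity and have the form $c_z+z\,g(x_n^\top\beta)+O(1)$ with $g$ strictly decreasing. Suppose that minimizers exist and stay in a compact set, on which all $|x_n^\top\beta|\le c$.

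If observations $1,\dots,T+1$ are replaced, the objective function on compact sets is

$$w_h\Big\{c_z+z\,g\big(\max_{n\le T+1}x_n^\top\beta\big)\Big\}+O(1).$$

For large $z$, a fixed $\beta$ with $x_1^\top\beta>c$ is better than the supposed minimizer. Hence $N\epsilon^*\le T+1$.

If $\kappa\le T$, replace a set $V(b,y)$ of size $\kappa$. For large $z$, the $h$ smallest losses at a minimizer $\beta$ are uncorrupted. By (2), every $\beta+\nu b$ with $\nu\geq0$ is then a minimizer, a contradiction. ■

By (2), the losses are not $d$-full for any $d\le N-\kappa$. So the most that fullness can give is $\lceil\kappa/2\rceil$, which is obtained at $T=\lfloor\kappa/2\rfloor$.

To go further in log-linear models, we have to know which observations are retained. Put

$$\Lambda_H(\bar y):=\inf_\beta\sum_{n\in H}l_n(\bar y,\beta).$$

Call a set $H$ of $h$ indices *optimal* for $\bar y$ if it minimizes $\Lambda_H(\bar y)$. Call it *separated* if $H\cap V(b,\bar y)=\emptyset$ for some $b\ne0$.

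**Lemma 1.** *In a log-linear model, let $M\le T$. If no $\bar y\in\mathcal Y_M(y)$ has a separated optimal set, then $N\epsilon^*(TL_h,y)>M$.*

**Proof.** If $H$ is not separated, $\sum_{n\in H}l_n(\bar y,\cdot)$ has a nonempty compact set of minimizers. The set $TL_h(\bar y)$ is the union of these sets over all optimal $H$. Since $h$ uncorrupted observations remain, an optimal $H$ has $\Lambda_H(\bar y)\le\sum_{n=1}^Nl_n(y,0)$. By Stirling's formula, $\inf_\eta l(z,\eta)\to\infty$ as $z\to\infty$. The counts in optimal sets are therefore bounded, and only finitely many pairs $(H,(\bar y_n)_{n\in H})$ occur. ■

## 3 Logistic regression

**Theorem 2.** *In logistic regression with corruptible totals, $N\epsilon^*(WTL_h,y)\le\lceil\kappa/2\rceil$ for all $y$, $h$ and weights. Equality holds if $T=\lfloor\kappa/2\rfloor$.*

**Proof.** By Theorem 1, only the inequality for $T\ge\lceil\kappa/2\rceil$ remains to be shown. Take $V=V(b,y)$ of size $\kappa$ and $C\subset V$ of size $\lceil\kappa/2\rceil$. For $n\in C$, put $\bar y_n=(z,z)$ if $x_n^\top b>0$ and $\bar y_n=(0,z)$ otherwise.

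Suppose that minimizers exist and stay in a compact set as $z\to\infty$. For large $z$, the $h$ smallest losses at a minimizer $\beta$ then lie outside $C$. Along $\beta+\nu b$, the losses outside $V$ do not increase, and those in $C$ tend to zero. Since $|C|\ge|V\setminus C|$, observations in $C$ can take the places of all retained observations in $V\setminus C$. Thus, for all large $\nu$, none of the first $h$ ordered losses is larger than at $\beta$. The set of minimizers is unbounded, a contradiction. ■

This determines the maximum breakdown point also when some $s_n$ equal $0$ or $t_n$. The proof uses outliers that cost nothing at infinity and arbitrarily much on compact sets. The log-linear model has no such outliers. There only a zero count costs nothing at infinity, and its loss at a finite parameter is just the fitted mean.

## 4 Hierarchical log-linear models

Let the index $n=(n_1,\dots,n_k)$ run through the $N$ cells of a complete table $\Omega=\prod_{i=1}^k\{1,\dots,I_i\}$, where all $I_i\ge2$. A hierarchical model is a nonempty family $\Delta$ of subsets of $\{1,\dots,k\}$ that is closed under taking subsets. The column space $\mathcal V$ of $X$ is spanned by the functions on $\Omega$ that depend only on $n_S=(n_i)_{i\in S}$ for some $S\in\Delta$. Equal replication is covered by a factor that occurs in no $S\in\Delta$.

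For any $S$, call $Q_S(n):=\{n';\ n'_S=n_S\}$ a *slice*, and call it *marginal* if $S\in\Delta$. A *support* is a set $\{n;\ u_n\ne0\}$ with $0\ne u\in\mathcal V$. Thus $D$ is the smallest size of a support, and every nonempty union of marginal slices is a support.

In fact, $D$ is the size of the smallest marginal slice. To see this, take $0\neq u\in\mathcal V$ and a maximal $S$ for which some iterated difference of $u$ in the coordinates $S$ is nonzero. Then $S\in\Delta$, and this difference does not depend on the other coordinates. So $u$ has a nonzero entry for each value of the other coordinates.

**Definition 3.** *Let $\lambda,\gamma\ge1$ and $0<\delta<1$. A sample $y$ is $(\lambda,\gamma,\delta)$-regular if there is a vector $\mu$ with $\log\mu\in\mathcal V$ and $\lambda/\gamma\le\mu_n\le\gamma\lambda$ such that every support $Z$ satisfies*

$$\Big|\sum_{n\in Z}(y_n-\mu_n)\Big|\le\delta\lambda|Z|,\tag{3}$$

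$$\sum_{n\in E}y_n\le\lambda\big(4\gamma\sqrt{|E|\,|Z|}+\delta|Z|\big)\quad\text{for all }E\subset Z,\tag{4}$$

$$|\{n\in Z;\ y_n>0\}|\ge|Z|/(4\gamma).\tag{5}$$

**Theorem 3.** *For all $k$, $\gamma\geq1$ and $\zeta\in(0,1)$ there are $\delta>0$ and $m\geq1$ with the following property, for every hierarchical model with $k$ factors and every $\lambda\ge1$. If $y$ is $(\lambda,\gamma,\delta)$-regular and at least $mT$ cells have $y_n\ge m\lambda$, then*

$$N\epsilon^*(TL_h,y)\ge\min\{T+1,(1-\zeta)\kappa\}.$$

The main step is the next lemma. It says that any set of deleted cells can be enlarged by a constant factor so that the remaining cells admit a maximum likelihood fit that is close to $\mu$ in every cell. The graded density thresholds in its proof follow an idea used for high-dimensional expanders; see Evra and Kaufman (2016).

**Lemma 2.** *There are $\rho,\delta\in(0,1)$, depending only on $k$ and $\gamma$, such that the following holds for every $(\lambda,\gamma,\delta)$-regular $y$. For every $A\subset\Omega$ there are a set $R$, which is empty or a support, and a parameter $\tilde\beta$ such that*

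1. *$|A\cap R|\ge\rho|R|$;*
2. *$|x_n^\top\tilde\beta-\log\mu_n|\le1$ for all $n\in\Omega$;*
3. *$\tilde\beta$ minimizes $\sum_{n\in G}l_n(y,\beta)$, where $G:=\Omega\setminus(A\cup R)$.*

**Proof.** The numbers $\theta,\delta>0$ will be chosen small at the end. Call a marginal slice $Q=Q_S(n)$ *heavy* if

$$|A\cap Q|\ge\theta^{k+1-|S|}|Q|,$$

and let $R$ be the union of the heavy slices. Every cell lies in at most $2^k$ slices, so the first assertion holds with $\rho=2^{-k}\theta^{k+1}$.

We claim that every marginal slice $Q=Q_S(n)$ satisfies

$$Q\subset R\qquad\text{or}\qquad|Q\setminus G|\le\sigma|Q|,\quad\text{where }\sigma:=(2^k+1)\theta.\tag{6}$$

Suppose $Q\not\subset R$. Then no $Q_F(n)$ with $F\subset S$ is heavy. In particular, $A$ has density less than $\theta$ in $Q$. Now let $F\in\Delta$ with $F\not\subset S$, and let $n'$ be uniform on $Q$. The expected density of $A$ in $Q_F(n')$ is its density in $Q_{F\cap S}(n)$, which is less than $\theta\cdot\theta^{k+1-|F|}$. By Markov's inequality, $Q_F(n')$ is heavy with probability at most $\theta$. Summing over $F$ proves (6).

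Put $r_n:=(y_n-\mu_n)/\lambda$ on $G$ and $r_n:=0$ elsewhere. By (3), (4) and (6), the average of $r$ over any marginal slice has absolute value at most $\tau:=2\delta+4\gamma\sqrt\sigma$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. The analysis of variance decomposition writes $(\Pi r)_n$ as a signed sum of the averages over $Q_F(n)$, with one term for each pair $F\subset S\in\Delta$. Hence

$$\|\Pi r\|_\infty\le3^k\tau.$$

Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(t)=\min\{e,\max\{e^{-1},e^t\}\}$. Then $\phi(t)=e^t-1-t$ on $[-1,1]$. The function

$$\Phi(u):=\sum_{n\in G}\Big(\frac{\mu_n}{\lambda}\phi(u_n)-r_nu_n\Big),\qquad u\in\mathcal V,$$

is strongly convex in the restriction of $u$ to $G$, so it has minimizers. Let $u$ be the one of least Euclidean norm. With $\alpha:=e\gamma$, write $\mu_n\phi'(u_n)/\lambda=a_nu_n$, where $1/\alpha\le a_n\le\alpha$ for all $n\in\Omega$. Then

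$$\sum_{n\in G}a_nu_ng_n=\sum_{n\in\Omega}(\Pi r)_ng_n\quad\text{for all }g\in\mathcal V,\tag{7}$$

$$\sum_{n\in\Omega}u_ng_n=0\quad\text{for all }g\in\mathcal V\text{ that vanish on }G.\tag{8}$$

We now bound $U:=\|u\|_\infty$. Let $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ be the inner product and norm for the uniform probability measure on $Q$. Let $U_j$ be the maximum of $\|u\|_Q$ over all slices with $|S|\le j$, marginal or not, and put $U_{-1}:=0$. Single cells are slices, so $U_k=U$.

Fix $Q=Q_S(n)$ with $|S|\le j$. Let $\mathsf E_i$ denote averaging over coordinate $i$, and put

$$v:=\prod_{i\in S}(1-\mathsf E_i)\,u.$$

This operator annihilates functions of $n_F$ unless $F\supset S$. It follows that $v1_Q\in\mathcal V$, and that $v=0$ if $S\notin\Delta$. Expanding the product and applying Jensen's inequality to each term gives

$$\|u-v\|_Q\le2^kU_{j-1},\qquad\|v\|_\infty\le2^kU.$$

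If $S\notin\Delta$, then $\langle u,v\rangle_Q=0$. The same holds by (8) if $Q\subset R$. In these two cases,

$$\|u\|_Q^2=\langle u,u-v\rangle_Q\le2^kUU_{j-1}.$$

In the remaining case, (6) and (7) with $g=v1_Q$ yield

$$\begin{aligned}\alpha^{-1}\|u\|_Q^2\le\langle au,u\rangle_Q&=\langle au,u-v\rangle_Q+\langle au,v1_{\Omega\setminus G}\rangle_Q+\langle\Pi r,v\rangle_Q\\&\le2^k\alpha UU_{j-1}+2^k\alpha\sigma U^2+6^k\tau U.\end{aligned}$$

If $U\ge1$, the ratios $z_j:=U_j/U$ therefore satisfy

$$z_{-1}=0,\qquad z_j^2\le6^k\alpha^2(z_{j-1}+\sigma+\tau)\quad(0\le j\le k),\qquad z_k=1.$$

This is impossible once $\theta$ and $\delta$ are small enough in terms of $k$ and $\gamma$. Hence $U<1$.

Near $u$, the function $\lambda\Phi$ thus equals $\sum_{n\in G}l(y_n,\log\mu_n+u_n)$ up to a constant. The latter is convex, so $u$ is a global minimizer of it. Define $\tilde\beta$ by $X\tilde\beta=\log\mu+u$. ■

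**Proof of Theorem 3.** Take $\rho$ and $\delta$ from Lemma 2, and put

$$\alpha:=e\gamma,\qquad f:=\frac{\rho\zeta}{20\gamma},\qquad B:=\frac{2\gamma}{f}.$$

Call a count *small* if it is at most $B\lambda$. By (3), in every support at most a fraction $f$ of the counts of $y$ are not small.

Suppose $\lambda/\alpha\le e^\eta\le\alpha\lambda$. Since $z!\le z^z$, we have for every $t\ge1$

$$l(z,\eta)\le c(t)\lambda\quad\text{if }z\le t\lambda,\qquad\text{where }c(t):=\alpha+t\log(\alpha t).\tag{9}$$

Choose $m>\max\{e^2\alpha,\ 5/\rho,\ 30c(B)/(\rho\zeta)\}$. Since $z!\ge(z/e)^z$, we also have

$$l(z,\eta)\ge m\lambda\quad\text{if }z\ge m\lambda.\tag{10}$$

Let $M\le\min\{T,(1-\zeta)\kappa\}$, and let $\bar y$ differ from $y$ on a set $C$ with $|C|\le M$. Let $H$ be separated for $\bar y$, with direction $b$. By Lemma 1, it suffices to show that $H$ is not optimal.

Apply Lemma 2 to $y$ and $A:=C\cup(\Omega\setminus H)$. Then $G\subset H\setminus C$. As the losses are positive,

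$$\Lambda_H(\bar y)\ge\sum_{n\in G}l_n(y,\tilde\beta).\tag{11}$$

Define

$$W:=\{n\notin G;\ \bar y_n\text{ small}\},\qquad P:=W\setminus H,\qquad C_1:=\{n\in C\cap H;\ \bar y_n\text{ not small}\}.$$

Thus $P$ is the set of all trimmed cells with a small count.

Let $Z$ be the support of $Xb$, and let $V:=V(b,y)\subset Z$. By (5), $|Z|\le4\gamma|V|$ and $\kappa>0$. So at least $(1-4\gamma f)|V|\ge(1-\zeta/2)\kappa$ cells of $V$ have a small count in $y$. Those outside $C$ belong to $V(b,\bar y)$ and hence to $P$. Moreover, $C_1$ does not meet $Z$, because a cell of $Z$ with $\bar y_n>0$ cannot lie in $H$. Therefore $|C\cap V|\le M-|C_1|$, and

$$q_0:=|P|-|C_1|\ge(1-\zeta/2)\kappa-M\ge\zeta\kappa/2>0.$$

In particular, $|P|+M\le q_0+2M\le5q_0/\zeta$.

Every cell of $A\cap R$ lies in $C$, lies in $P$, or has a count in $y$ that is not small. Hence $\rho|R|\le M+|P|+f|R|$. Together with $W\subset P\cup C\cup R$, this gives

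$$|R|\le\frac{10q_0}{\rho\zeta},\qquad|W|\le\frac{15q_0}{\rho\zeta}.$$

Let $q:=|G|+|W|-h$. The cells of $H$ outside $G\cup W$ are those of $C_1$ and at most $f|R|\le q_0/2$ uncorrupted cells of $R$. Consequently

$$0<q_0/2\le q\le|P|\le T,\qquad|W|\le\frac{30q}{\rho\zeta}.$$

Since $|A|\le2T$, at most $4T/\rho$ cells lie outside $G$. So $G$ contains a set $E$ of $q$ cells with $y_n\ge m\lambda$. The set $H':=(G\setminus E)\cup W$ has $h$ elements, and (9), (10) and (11) give

$$\Lambda_{H'}(\bar y)\le\sum_{n\in G}l_n(y,\tilde\beta)-m\lambda q+c(B)\lambda|W|<\Lambda_H(\bar y).\qquad■$$

## 5 Application to Poisson tables

**Theorem 4.** *For all $k$, $\gamma\ge1$ and $\zeta\in(0,1)$ there is a constant $K$ with the following property. In a hierarchical model with $k$ factors, let the $Y_n$ be independent Poisson variables whose means satisfy $\log\mu\in\mathcal V$ and $\lambda/\gamma\le\mu_n\le\gamma\lambda$ for some $\lambda\ge1$. Assume $D\ge K\log N$. Then, with probability at least $1-e^{-D/K}$,*

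$$\min\{T+1,(1-\zeta)\kappa\}\le N\epsilon^*(TL_h,Y)\le\min\{T+1,\kappa\}$$

*holds simultaneously for all $T\le Ne^{-K\lambda}$, and*

$$1-e^{-\min_n\mu_n}-\zeta\ \le\ \kappa/D\ \le\ 1-e^{-\max_n\mu_n}+\zeta.\tag{12}$$

To verify regularity, we need to know that there are few supports. Bounds of the following kind are known for general matroids (Quanrud 2024). We include a proof by the contraction argument of Karger and Stein (1996).

**Lemma 3.** *There are at most $\exp(2^{k+2}s\log N/D)$ supports of size $s$.*

**Proof.** The space $\mathcal V$ is invariant under permutations of the levels of each factor, so all diagonal entries of $\Pi$ equal $\ell:=p/N$. There are at most $2^kN/D$ marginal slices, and their indicators span $\mathcal V$. Hence $\ell\le2^k/D$.

The projection onto a $j$-dimensional subspace of $\mathcal V$ has trace $j$ and diagonal entries at most $\ell$. So there are at least $j/\ell$ cells at which this subspace does not vanish. In particular, we may assume $\ell s\ge1$. Put $a:=\lceil\ell s\rceil\le\min\{p,2\ell s\}$.

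Start with $\mathcal V$. Choose uniformly a cell at which the current subspace does not vanish, and pass to the subspace that vanishes there. Repeat until the dimension is $a$. A given support $Z$ of size $s$ contains none of the chosen cells with probability at least

$$\prod_{j=a+1}^p\Big(1-\frac aj\Big)=\binom pa^{-1}\ge N^{-a}.$$

In that case, the space of all $u\in\mathcal V$ vanishing outside $Z$ is obtained from the final subspace by setting fewer than $a$ further coordinates to zero. This space determines $Z$, so the event occurs for at most $N^a$ supports at once. The number of supports of size $s$ is therefore at most $N^{2a}\le N^{4\ell s}$. ■

**Proof of Theorem 4.** Take $\delta$ and $m$ from Theorem 3, and decrease $\delta$ so that $\delta\le\min\{\zeta,1/(4\gamma)\}$. Fix a support $Z$ of size $s$.

For $|t|\le1$ we have $\mathrm E\exp(t(Y_n-\mu_n)/\lambda)\le e^{\gamma t^2}$. So (3) fails with probability at most $2e^{-\delta^2s/(4\gamma)}$.

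Next, $\mathrm E\exp(Y_n/\lambda)\le e^{2\gamma}$ and $\binom sj\le(es/j)^j\le e^{2\sqrt{js}}$. A union bound over the subsets of $Z$ shows that (4) fails with probability at most $se^{-\delta s}$.

By Hoeffding's inequality,

$$\Big|\,|\{n\in Z;\ Y_n>0\}|-\sum_{n\in Z}(1-e^{-\mu_n})\Big|\le\delta s\tag{13}$$

fails with probability at most $2e^{-2\delta^2s}$. Since $1-e^{-\mu_n}\ge1/(2\gamma)$, inequality (13) implies (5).

Sum these probabilities over all supports, using Lemma 3 and $s\ge D\ge K\log N$. For large $K$, we find that $Y$ is regular and satisfies (13) for all supports, except with probability $e^{-c_0D}$, where $c_0>0$ does not depend on $K$. The set $V(b,Y)$ contains all positive cells in the support of $Xb$. It contains no others if $Xb=-1_Q$ for a smallest marginal slice $Q$. Thus (13) gives (12), and (5) gives $\kappa\ge D/(4\gamma)$.

Put $T_0:=Ne^{-K\lambda}$. If $T_0<D/(8\gamma)$, then $2T<\kappa$ for all $T\le T_0$, and the two bounds of Theorem 1 coincide. Otherwise, (9) gives

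$$\mathrm P(Y_n=\lceil m\lambda\rceil)\ge e^{-c(m+1)\lambda}.$$

For large $K$, the expected number of cells with $Y_n\ge m\lambda$ is therefore at least $8mT_0$. By Chernoff's bound, there are at least $mT_0$ such cells, except with probability $e^{-T_0}\le e^{-D/(8\gamma)}$. Theorems 1 and 3 now apply. For large $K$, the two exceptional probabilities add up to at most $e^{-D/K}$. ■

**Example 1 (Two-way and three-way tables).**

The independence model on an $I\times I$ table has $D=I$. So does the model without three-factor interaction on an $I\times I\times I$ table, although it has about $3I^2$ parameters. Let all means equal a fixed $\mu>0$, let $I\to\infty$, and choose any $T$ with $I\le T=o(N)$. The fullness bound is then void, whereas Theorem 4 gives

$$N\epsilon^*(TL_h,Y)/I\to1-e^{-\mu}\quad\text{in probability}.$$

For $\mu>\log2$, this exceeds the limit $1/2$ that (1) gives for the best trimming. For $\mu=3$, it is about $0.95$.

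**Example 2 (Samples without zeros).**

Add one to every count in Example 1, and take $\lambda=1$. Regularity is preserved, with $\mu+1$ in place of $\mu$ and $\gamma+1$ in place of $\gamma$. The new sample lies in $\mathcal Y^*$ and has $\kappa=D$. For $T=D$, Theorems 1 and 3 give $N\epsilon^*=(1-o_P(1))D$ at this sample. For the same $T$, the minimum in (1) is zero.

Like (1), these results concern boundedness at a given sample. They do not say that the bias is small.

## 6 Tables with large means

Theorem 4 gives $N\epsilon^*\sim\min\{T+1,\kappa\}$ when $D/\log N\to\infty$ and $\lambda=o(\log(N/T))$. We now show that the last condition cannot be weakened in general.

Consider the one-way layout with $I$ groups of $I$ observations and one parameter per group. Here $N=I^2$ and $D=I$. We take $T=I$, so that $\log(N/T)=\log I$.

**Theorem 5.** *In this layout, let the $Y_n$ be independent Poisson variables with mean $\lambda=a\log I$, where $a>0$ is fixed. Then, in probability as $I\to\infty$, we have $\kappa/D\to1$ and*

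$$\frac{N\epsilon^*(TL_h,Y)}{D}\to\max\Big\{\frac12,\ 1-e^{-1/a}\Big\}.$$

**Proof.** Put $\psi(x):=x\log x-x+1$. By Stirling's formula,

$$0\le l(z,\log\mu)-\mu\psi(z/\mu)=O(\log(2+z)).\tag{14}$$

Fix $\zeta\in(0,1)$, and choose $x>x_0>1$ with $a\psi(x)<1$ and $ax_0\psi(x/x_0)>1-\zeta$. The following three statements hold with probability tending to one.

(a) All counts are $O(\lambda)$, and $\sum|Y_n-\lambda|\le3I\sqrt\lambda$ in every group. This follows from Chernoff's bound and $\mathrm E\exp(|Y_n-\lambda|/\sqrt\lambda)\le2e$.

(b) Only $o(I)$ cells have $l(Y_n,\log\lambda)>(1+\zeta)\log I$. Indeed, by (a) only $O(\lambda)$ such values can occur, and each has probability below $I^{-1-\zeta}$.

(c) Every group has at least four cells with $Y_n\ge x\lambda$. Indeed, $\mathrm P(Y_n\ge x\lambda)\ge I^{-a\psi(x)-o(1)}$, so the expected number per group grows like a power of $I$.

Call a cell *typical* if $|Y_n-\lambda|\le\lambda^{3/4}$. By (a), all but $o(I)$ cells of each group are typical, which gives $\kappa/D\to1$. A typical cell has loss $o(\lambda)$ at mean $\lambda$.

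The value $\Lambda_H$ is a sum of costs of the groups, each fitted by the average of its retained counts. A group that retains no positive count costs nothing. The set $H$ is separated exactly if there is such a group.

*Lower bound.* Fix $0<\xi<\max\{1/2,1-e^{-1/a}\}$, and let at most $\xi I$ cells be corrupted. Suppose that an optimal $H$ retains no positive count in group 1.

Fitting $\lambda$ everywhere shows that $\Lambda_H=o(\lambda N)$. In all but four groups, at least half of the cells are uncorrupted and retained. If such a group has fitted mean above $x_0\lambda$, it costs at least a constant times $\lambda I$. So only $o(I)$ groups have fitted mean above $x_0\lambda$. At most $2I$ cells are trimmed or corrupted. By (c) and (14), $H$ therefore contains at least $I$ cells outside group 1 whose losses exceed $(1-\zeta)\log I$.

Group 1 contains $j=(1-\xi-o(1))I$ uncorrupted typical cells, all of them trimmed. If $\xi<1/2$, retain these in place of the at most $I-j$ retained zeros. This costs $o(\lambda I)$ and allows us to drop at least $2j-I$ of the expensive cells, which is an improvement.

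If $\xi\ge1/2$, then $\xi<1-e^{-1/a}$. Retain the $j$ cells in addition to the zeros, and fit the mean $\lambda j/I$. By (14), this costs at most

$$j\lambda\log\frac1{1-\xi}+o(\lambda I).$$

Dropping $j$ expensive cells saves $j(1-\zeta)\log I$. This is more if $\zeta$ was chosen with $a\log\frac1{1-\xi}<1-\zeta$. In both cases $H$ is not optimal, and Lemma 1 applies.

*Upper bound.* Fix $\xi$ with $\max\{1/2,1-e^{-1/a}\}<\xi<1$. Set $M=\lceil\xi I\rceil$ counts of group 1 to zero, including all its cells that are not typical. By (2), it suffices to show that no optimal $H$ retains a positive count in group 1.

Suppose that an optimal $H$ retains $M+q$ cells there, of which $j\ge1$ are positive. If $q\le0$, it would be better to retain only zeros. So $1\le q\le j\le I-M$. By (14) and the convexity of $z\log z$, group 1 costs at least

$$(1-o(1))\,\lambda j\log\frac{M+q}{j}\ \ge\ (1-o(1))\,\lambda q\log\frac{I}{I-M}.\tag{15}$$

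For the inequality in (15), note that $j\log((M+q)/j)$ is jointly concave in $(j,q)$. So it is enough to check the three vertices of the triangle $0\le q\le j\le I-M$, where it follows from $M\ge I/2$.

Retaining only the $M$ zeros saves this whole cost. We must then retain $q$ more cells in the other groups, where $M+q$ cells are trimmed. There are two cases.

If each other group retains at least $(I-M)/2$ cells, their fitted means are $(1+o(1))\lambda$ by (a). By (a) and (b), we can add $q$ cells at a cost of at most $q(1+\zeta+o(1))\log I$.

Otherwise some other group retains $t<(I-M)/2$ cells. Then $I-t\le M+q$, so $q>(I-M)/2$. In that group, retain instead $t+q\le3I/4$ typical cells. This costs $o(\lambda I)=o(q\log I)$.

If $\zeta$ was chosen with $a\log\frac1{1-\xi}>1+\zeta$, both costs are less than (15). This contradicts the optimality of $H$. ■

In this layout, the gain over $D/2$ thus decreases continuously as the means grow, and it disappears asymptotically at $\lambda=\log_2(N/T)$.
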